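# Dimension-Free Linear Off-Policy Evaluation and Its Sharp Sample-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $Q$-function of a target policy is linear in $d$ known features, the asymptotic error of off-policy evaluation is governed by a coverage coefficient $C$ and does not depend on $d$. Existing finite-sample guarantees either lose a factor $\sqrt d$ or require a burn-in that depends on the conditioning of the Bellman moment matrix. We show that no estimator can avoid both costs. Under coverage alone, the minimax error is $H^2\sqrt{Cd/n}$ up to a factor $\sqrt{\log d}$, where $H$ is the effective horizon, however large the sample size $n$ is. If the whitened moment matrix has an inverse of norm at most $\kappa$, the dimension-free rate $H^2\sqrt{C/n}$ becomes attainable at $n\asymp\kappa^2d\log d$. This threshold is sharp up to a constant, and the minimax error falls by a factor of almost $\sqrt d$ across it. Least-squares temporal-difference learning can need $n\gtrsim\kappa^2d^2$ to reach the same rate. A single estimator, which uses neither $C$ nor $\kappa$, attains both upper bounds.

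***Keywords:*** off-policy evaluation; linear function approximation; coverage; minimax lower bounds; weak instruments; moment matching

## 1 Introduction

### 1.1 Motivation

Off-policy evaluation uses logged transitions to estimate a single number, the value of a target policy. The usual approach first fits a $Q$-function with many parameters, and one hopes not to pay for all of them. In linear regression this hope is justified: the error in one linear functional of the coefficients depends on how well the design covers that direction, and not on the number of features.

The sequential problem is less well understood. Suppose only that the target $Q$-function is linear in $d$ features. A well-conditioned feature covariance is then insufficient for evaluation (Wang et al., 2021; Amortila et al., 2020; Zanette, 2021). Amortila et al. (2026) identified a suitable replacement, the *feature-dynamics coverage* $C$, and proved two bounds for least-squares temporal-difference learning (LSTD). With $H=(1-\gamma)^{-1}$ and a fixed confidence level, these read
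$$
H^2\sqrt{C/n}+o(n^{-1/2})\quad\text{for }n\ge n_0,
\qquad\text{and}\qquad
H^2\sqrt{\widehat C\,d/n}. \tag{1}
$$
The first bound is dimension-free, but its remainder and burn-in $n_0$ depend on $d$ and on the smallest singular value of the LSTD matrix. The second uses the empirical coverage $\widehat C$ and has no burn-in, but it loses $\sqrt d$.

These results leave open whether the two costs come from the analysis, the algorithm, or the problem. *Does coverage alone permit dimension-free policy evaluation, and if it does not, how many samples are needed before the dimension stops mattering?*

### 1.2 Contributions

We answer both parts of this question. Write $r_n=H^2\sqrt{C/n}$ for the dimension-free rate, and let $\kappa$ bound the norm of the inverse of the whitened LSTD matrix.

1. **Coverage alone costs a factor of the dimension.** Without a bound on $\kappa$, the minimax error lies between constant multiples of $r_n\sqrt{d/\log d}$ and $r_n\sqrt d$ for all large $n$. Hence no estimator attains the rate $r_n$ after a burn-in that depends only on $d$, $C$ and $H$.

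2. **A sharp threshold.** For regular designs, the rate $r_n$ is attainable once $n$ exceeds a constant times $\kappa^2d\log d$. For $n\le t\kappa^2d\log d$, every estimator loses a factor $d^{1/2-O(\sqrt t)}/\sqrt{\log d}$. The burn-in is therefore determined up to a constant, including its logarithm.

3. **An estimator that improves on LSTD.** Both upper bounds are attained by $O(\log d)$ preconditioned temporal-difference steps followed by projection onto an interval. LSTD itself can have error of order $r_n\kappa d/\sqrt n$, so its burn-in is at least quadratic in $d$.

Section 2 defines the model and the minimax risk. Section 3 introduces the hard instances and shows how LSTD fails on them. Section 4 constructs the estimator, and Section 5 gives the minimax theory. The appendices contain all proofs.

### 1.3 Related work

**Linear off-policy evaluation.** LSTD and its interpretation through instrumental variables are due to Bradtke and Barto (1996). Under Bellman completeness, Duan et al. (2020) obtain a minimax-optimal leading term for the policy value. Under realizability alone, Perdomo et al. (2023) characterize when linear estimators succeed, using the whitened singular value that we denote by $1/\kappa$. For finite horizons, Li and Jiang (2026) construct weights stage by stage and obtain a data-dependent bound with no union bound over the function class.

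The closest work is Amortila et al. (2026), whose model and coverage coefficient we adopt. Besides (1), they give a population bound for a loss-minimization estimator that does not involve the smallest singular value. Our Theorem 2 is a variant of that result, stated for a confidence set of the kind used by Anderson and Rubin (1949) and Zanette and Wainwright (2022). The new results here are the lower bounds and the matching burn-in.

**Debiasing and higher-order corrections.** Van der Laan et al. (2025) represent the policy value by weights that balance Bellman moments only over the $Q$-function class. They show that the resulting one-step correction leaves a product of two estimation errors. We use the linear form of this representation, and Lemma 1 iterates the corresponding error identity. Bennett et al. (2022) study related corrections under weak identification. In our setting, a product bound is of order $r_n\kappa d/\sqrt n$ and is negligible only when $n\gg\kappa^2d^2$.

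Our estimator also draws on several other ideas. Logarithmically many corrections for an estimated inverse matrix appear in Liu et al. (2017). Newton steps with a pilot matrix appear in Jordan et al. (2019), growing batches in Frostig et al. (2015), and predictable debiasing weights in Deshpande et al. (2018).

**Moment-matching lower bounds.** Priors with matching moments are a standard tool for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Polynomial approximation of a reciprocal is used for support-size estimation by Wu and Yang (2019) and for bandit evaluation by Ma et al. (2022). We apply this method to many noisy copies of the two-state instance of Amortila et al. (2020). The value is not identified in their instance. In ours it is identified with bounded coverage.

## 2 Problem setup

### 2.1 Data structure and linear model

Consider a Markov decision process with rewards in $[0,1]$ and discount factor $\gamma$, and set $H=(1-\gamma)^{-1}$. Fix a target policy with $Q$-function $Q$, which takes values in $[0,H]$. The estimand is $J=E_{\mu_0}Q$, where $\mu_0$ is the initial state–action law under that policy.

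We observe $n$ independent copies of $(X,R,X')$. The state–action pair $X$ has law $\mu$, $R$ is its reward, and $X'$ consists of the next state and an action drawn from the target policy. We are given a bounded feature map $\phi$ with values in $\mathbb R^d$, $d\ge2$, and the vector $\phi_0=E_{\mu_0}\phi$. Define
$$
\Delta=\phi(X)-\gamma\phi(X'),\qquad
\Sigma=E\{\phi(X)\phi(X)^\top\},\qquad
A=E\{\phi(X)\Delta^\top\},\qquad
b=E\{\phi(X)R\}.
$$
We assume that $\Sigma$ is invertible. Hats denote sample averages, $\|v\|_M^2=v^\top Mv$, and $M^\dagger$ is the pseudoinverse. Logarithms are natural unless a base is shown.

- **(C1)** *Realizability.* For some $\theta\in\mathbb R^d$, $Q(x)=\phi(x)^\top\theta$ at every state–action pair $x$.
- **(C2)** *Coverage.* Some $w\in\mathbb R^d$ satisfies $A^\top w=\phi_0$ and $\|w\|_\Sigma\le W:=H\sqrt C$.

For invertible $A$, Condition (C2) says that $(1-\gamma)^2\phi_0^\top A^{-1}\Sigma A^{-\top}\phi_0\le C$. The left side is the feature-dynamics coverage of Amortila et al. (2026). Its empirical version $\widehat C$ uses $\widehat A$ and $\widehat\Sigma$.

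Let $\varepsilon=R-\Delta^\top\theta$. The Bellman equation and the bound $0\le R+\gamma Q(X')\le H$ give
$$
E(\varepsilon\mid X)=0,\qquad E(\varepsilon^2\mid X)\le H^2/4. \tag{2}
$$
Writing $w(x)=\phi(x)^\top w$, we obtain the weighting representation $J=w^\top A\theta=E\{w(X)R\}$.

### 2.2 Minimax objective

Coverage constrains the inverse of $A$ in one direction. The next condition constrains it in every direction, and the last controls leverage and the size of the next-state features.

- **(C3)** *Conditioning.* $\|v\|_\Sigma\le\kappa\|Av\|_{\Sigma^{-1}}$ for all $v$. The value $\kappa=\infty$ imposes no restriction.
- **(C4)** *Regular design.* Almost surely, $\|\phi(X)\|^2_{\Sigma^{-1}}\le Ld$ and $\|\Delta\|^2_{\Sigma^{-1}}\le Ld$. Moreover, $E(\Delta\Delta^\top)\preceq L\Sigma$.

All four conditions are invariant under invertible linear changes of the features. We regard $L$ as a constant.

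**Example 1 (On-policy data).** If $\mu$ is stationary for the target policy, then $v^\top Av\ge(1-\gamma)\|v\|_\Sigma^2$, so (C3) holds with $\kappa=H$. Off policy, $\kappa$ can be arbitrarily large while $C$ and $L$ stay bounded.

Let $\mathcal M(d,C,\kappa)$ be the class of instances satisfying (C1)–(C4). Define
$$
\mathfrak R_n(d,C,\kappa)=\inf\Big\{r:\ \text{some estimator }\widehat J\text{ has }\sup_{\mathcal M(d,C,\kappa)}\Pr(|\widehat J-J|>r)\le\tfrac14\Big\}.
$$
Estimators may be randomized and may use $\gamma$, $\phi$, $\phi_0$ and the parameters of the class. Our benchmark is
$$
r_n=HW/\sqrt n=H^2\sqrt{C/n}.
$$

## 3 Challenges from weak Bellman moments

The target can be well covered even when the Bellman moments are weak in almost every direction. The following family has this property and supplies all of our lower bounds.

**Example 2 (Many weak moments).** Let $\gamma\ge1/2$ and $m=d-1$. Fix $s\in(0,1/H]$ and $\alpha,\beta\ge0$. The unknown parameters $a_1,\dots,a_m$ satisfy $s\le|a_j|\le1$.

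There is one action. The states are $z$, the initial state $x_0$, and $x_j,y_j$ for $1\le j\le m$. From $x_j$, the chain moves to $z$ with probability $(1+a_j)/2$ and to $y_j$ otherwise. The states $z$, $x_0$ and $y_j$ are absorbing. The data law is $\mu(z)=1/2$ and $\mu(x_j)=1/(2m)$ for $1\le j\le m$.

For $v=(v_0,\dots,v_m)$, specify the features through $f_v=\phi^\top v$:
$$
f_v(z)=v_0,\quad f_v(x_j)=v_0+v_j,\quad f_v(y_j)=v_0+\frac{2v_j}{\gamma},\quad
f_v(x_0)=(1-\alpha)v_0+\frac\beta m\sum_{j=1}^mv_j .
$$
Set $\theta_0=H/2$ and $\theta_j=sH/(8a_j)$. Rewards are deterministic. They equal $1/2+sH/8$ at $x_1,\dots,x_m$ and $f_\theta/H$ at each absorbing state. Provided $f_\theta(x_0)\in[0,H]$, this is a valid instance with $Q=f_\theta$ (Lemma S1), and
$$
J=(1-\alpha)\frac H2+\frac{\beta H}{8}\cdot\frac1m\sum_{j=1}^m\frac s{a_j}. \tag{3}
$$

Choosing $\beta$ proportional to $s$ keeps the coverage bounded as $s\to0$. However, each $a_j$ is observed with noise of order $\sqrt{d/n}$, and (3) averages their reciprocals. Averaging reduces the variance but does not reduce the bias of each estimated reciprocal. This affects the LSTD estimate $\widehat J_{\rm LSTD}=\phi_0^\top\widehat A^{-1}\widehat b$ even when every $a_j$ is well above the noise level.

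**Theorem 1 (Bias of LSTD).** *There are absolute constants $c,c'>0$ with the following property. Let $\gamma\ge1/2$, $L\ge4$, $C\ge9$ and $H\sqrt C\le\kappa<\infty$, and suppose that*
$$
c'\kappa^2d\log d\le n\le\kappa^2d^2/c'.
$$
*Then on some instance in $\mathcal M(d,C,\kappa)$, with probability at least $3/4$, $\widehat A$ is invertible, $\widehat C\le5C$, and*
$$
\widehat J_{\rm LSTD}-J\ge c\,r_n\,\frac{\kappa d}{\sqrt n}.
$$

At the lower end of this range, the error is at least of order $r_n\sqrt{d/\log d}$. Thus the factor $d$ in the second bound of (1) is necessary for LSTD up to a logarithm. The estimator of the next section has error $O(r_n)$ throughout the range, once $c'$ is large enough in terms of $L$.

## 4 Preconditioned temporal-difference estimation

### 4.1 The iteration

Fix $\eta\in(0,1/2]$ and let $K=1+\lceil\log_2d\rceil$. Split the sample into batches $I_0,\dots,I_K$ with sizes
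$$
n_0=\Big\lfloor\frac{\eta n}2\Big\rfloor,\qquad
n_k=\Big\lfloor\frac{\eta n}4\Big(2^{1-k}+\frac1K\Big)\Big\rfloor\quad(2\le k\le K).
$$
Batch $I_1$ contains the remaining $n_1\ge(1-\eta)n$ observations. Let $\widehat A_k$ and $\widehat b_k$ be averages over $I_k$. Start from the pilot estimate $\theta^{(K)}=\widehat A_0^{-1}\widehat b_0$, and compute
$$
\theta^{(k-1)}=\theta^{(k)}+\widehat A_0^{-1}\big(\widehat b_k-\widehat A_k\theta^{(k)}\big),\qquad k=K,\dots,1. \tag{4}
$$
The output is $\widetilde J=\phi_0^\top\theta^{(0)}$. If a batch is empty or $\widehat A_0$ is singular, set $\widetilde J=0$.

### 4.2 A weighting representation of the error

A direct analysis of (4) involves the Bellman residuals of the intermediate iterates, which need not be bounded by $H$. Reading the iteration in reverse order avoids this problem. Define
$$
\xi_k=\frac1{n_k}\sum_{i\in I_k}\phi(X_i)\varepsilon_i,\qquad
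w_1=\widehat A_0^{-\top}\phi_0,\qquad
w_{k+1}=\widehat A_0^{-\top}(\widehat A_0-\widehat A_k)^\top w_k. \tag{5}
$$

**Lemma 1 (Error identity).** *Under (C1), whenever the iteration is defined,*
$$
\widetilde J-J=\sum_{k=1}^Kw_k^\top\xi_k+w_{K+1}^\top\xi_0 .
$$

Only residuals of the true $Q$-function appear. Each weight $w_k$ depends on $I_0,\dots,I_{k-1}$, so the sum is a martingale. The weights contract geometrically in mean square, and $O(\log d)$ contractions remove the factor $\sqrt d$ carried by $\xi_0$.

### 4.3 Projection onto a Bellman interval

The iteration can diverge when the problem is poorly conditioned. To protect against this, use the full sample to form
$$
\Theta_n=\Big\{v:\ 0\le\phi(x)^\top v\le H\text{ for all }x,\quad
\|\widehat b-\widehat Av\|_{\widehat\Sigma^\dagger}\le2H\sqrt{d/n}\Big\}.
$$
This set is compact and convex. Let $\mathcal J_n=\{\phi_0^\top v:v\in\Theta_n\}$, with $\mathcal J_n=\{0\}$ if $\Theta_n$ is empty. Then $\mathcal J_n$ is a subinterval of $[0,H]$.

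Our final estimator $\widehat J$ is the point of $\mathcal J_n$ closest to $\widetilde J$, computed with $\eta=1/2$. It does not use $C$, $\kappa$ or $L$.

## 5 Minimax theory

### 5.1 Upper bounds

The first result requires neither invertibility of $A$ nor a regular design.

**Theorem 2 (Coverage alone).** *Under (C1) and (C2),*
$$
\Pr(J\in\mathcal J_n)\ge15/16,\qquad E\{\operatorname{length}(\mathcal J_n)\}\le6\,r_n\sqrt d .
$$

The second gives a first-order expansion with an explicit remainder.

**Theorem 3 (Dimension-free expansion).** *Assume (C1)–(C4), let $\delta\in(0,1)$, and suppose that*
$$
\rho^2:=\frac{256L^2\kappa^2d\log(2d/\delta)}{\eta n}\le\frac14 .
$$
*There is an event $\mathcal G$, determined by $I_0$ and of probability at least $1-\delta$, such that*
$$
E\bigg[\Big\{\widetilde J-J-\frac1{n_1}\sum_{i\in I_1}w(X_i)\varepsilon_i\Big\}^2\mathbf 1_{\mathcal G}\bigg]\le\frac{36\rho^2}{\eta}\,r_n^2 .
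$$

If $\kappa^2d\log d=o(n)$, we may let $\eta$ and $\delta$ tend to zero slowly. The remainder is then $o_p(r_n)$ and $n_1/n\to1$. The iteration therefore retains the fixed-dimension influence function $w(X)\varepsilon$ of LSTD when $d$ grows almost linearly in $n/\kappa^2$.

**Corollary 1 (One estimator for both regimes).** *Under (C1) and (C2), $|\widehat J-J|\le48r_n\sqrt d$ with probability at least $3/4$. If (C3) and (C4) also hold and*
$$
n\ge2048L^2\kappa^2d\log(32d), \tag{6}
$$
*then $|\widehat J-J|\le18r_n$ with probability at least $3/4$.*

As usual, taking the median over $O(\log(1/\delta))$ disjoint subsamples reduces the failure probability to $\delta$, with $n$ replaced by the subsample size.

### 5.2 Lower bound

**Theorem 4 (Minimax lower bound).** *Let $\gamma\ge1/2$, $L\ge4$, $C\ge9$, $\kappa\in[3H,\infty]$ and $n\ge d\log d$. For an absolute constant $c>0$,*
$$
\mathfrak R_n(d,C,\kappa)\ \ge\ c\min\{H,r_n\}
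+c\min\Big\{H,\ r_n\sqrt{\frac d{\log d}}\Big\}\exp\Big(-105\sqrt{\frac{n\log d}{\kappa^2d}}\Big).
$$

The hard instances have $2d$ states, deterministic rewards, a known data law, and invertible matrices $A$ and $\Sigma$. The proof draws the parameters $a_j$ of Example 2 from one of two priors. The priors share about $\log d$ moments, so the data cannot reliably distinguish them. They nevertheless give different means to $1/a_j$, and hence different values in (3).

### 5.3 The sample-size threshold

Combining Corollary 1 with Theorem 4 gives the following picture. The additional condition on $n$ only ensures that $r_n\sqrt d$ does not exceed the trivial bound $H$.

**Corollary 2 (Phase transition).** *Assume the conditions of Theorem 4 and $n\ge H^2Cd$. For an absolute constant $c>0$, the following hold.*

1. *If $n\le\kappa^2d/\log d$, and in particular if $\kappa=\infty$, then*
$$c\,r_n\sqrt{d/\log d}\ \le\ \mathfrak R_n\ \le\ 48\,r_n\sqrt d .$$
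2. *If $n\le t\kappa^2d\log d$ for some $t>0$, then*
$$\mathfrak R_n\ \ge\ c\,r_n\,d^{1/2-105\sqrt t}/\sqrt{\log d}.$$
3. *If (6) holds, then $c\,r_n\le\mathfrak R_n\le18\,r_n$.*

The first part shows that coverage alone does not give a dimension-free rate. Coverage determines the first-order bound on each fixed instance, but the convergence is not uniform over instances with the same coverage.

The other two parts locate the burn-in. Fix $L$, take $\kappa\ge H\sqrt C$, and let $d$ be large. At a small constant multiple of $\kappa^2d\log d$, the minimax error exceeds $d^{0.49}r_n$. At a large constant multiple, it is $O(r_n)$. Across this transition, a constant-factor increase in the sample size improves accuracy by a factor polynomial in $d$.

## 6 Conclusion

Under linear realizability, dimension-free policy evaluation requires conditioning as well as coverage. It becomes possible at $n\asymp\kappa^2d\log d$. Well below that threshold, every estimator pays almost the full factor $\sqrt d$. Preconditioned temporal-difference steps reach the threshold, while LSTD can need a factor $d/\log d$ more data.

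Two finer questions remain. Our bounds under coverage alone differ by $\sqrt{\log d}$, and we do not determine the exact exponent of $d$ inside the transition window. It would also be useful to understand the threshold without Condition (C4).

## Appendix A. Proofs of the upper bounds

### A.1 The Bellman interval

**Proof of Theorem 2.** We have $\widehat b-\widehat A\theta=n^{-1}\sum_i\phi(X_i)\varepsilon_i$. Conditioning on $X_1,\dots,X_n$ and using (2),
$$
E\|\widehat b-\widehat A\theta\|^2_{\widehat\Sigma^\dagger}\le\frac{H^2}{4n}E\operatorname{tr}(\widehat\Sigma^\dagger\widehat\Sigma)\le\frac{H^2d}{4n}.
$$
By Markov's inequality, $\theta\in\Theta_n$ with probability at least $15/16$.

To bound the length, let $h$ be the difference of two elements of $\Theta_n$, and put $G=(\widehat A-A)^\top w$. By (C2),
$$
\phi_0^\top h=w^\top\widehat Ah-G^\top h .
$$
The vector $\widehat Ah$ lies in the range of $\widehat\Sigma$, and $\|\widehat Ah\|_{\widehat\Sigma^\dagger}\le4H\sqrt{d/n}$. Hence
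$$
|w^\top\widehat Ah|\le4H\sqrt{d/n}\,\|w\|_{\widehat\Sigma},\qquad E\|w\|_{\widehat\Sigma}\le W.
$$

For the second term, let $M=E\{w(X)^2\Delta\Delta^\top\}$. The vector $G$ is a centered average of copies of $w(X)\Delta$. It lies in the range of $M$ almost surely, and $E(GG^\top)\preceq M/n$. Thus $E\|G\|_{M^\dagger}\le\sqrt{d/n}$. Since $|\phi^\top h|\le H$ everywhere, we have $|\Delta^\top h|\le2H$ and $\|h\|_M\le2HW$. Therefore $|G^\top h|\le2HW\|G\|_{M^\dagger}$.

Neither bound depends on $h$. Adding them and taking expectations gives $6HW\sqrt{d/n}=6r_n\sqrt d$. ∎

### A.2 The preconditioned iteration

**Proof of Lemma 1.** Let $D_k=\widehat A_0(\theta^{(k)}-\theta)$. Since $\widehat b_k=\widehat A_k\theta+\xi_k$, we have $D_K=\xi_0$, and (4) becomes
$$
D_{k-1}=\xi_k+(\widehat A_0-\widehat A_k)\widehat A_0^{-1}D_k .
$$
By (5), $w_k^\top D_{k-1}=w_k^\top\xi_k+w_{k+1}^\top D_k$. Sum over $k$ and use $\widetilde J-J=w_1^\top D_0$. ∎

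We use the matrix Bernstein inequality in the following form (Tropp, 2012, Theorem 1.6). Let $Z_1,\dots,Z_N$ be independent copies of a centered $d\times d$ matrix $Z$. If $\|Z\|\le U$ almost surely and $\|EZZ^\top\|,\|EZ^\top Z\|\le V$, then
$$
\Pr\Big(\Big\|\frac1N\sum_iZ_i\Big\|\ge x\Big)\le2d\exp\Big\{-\frac{Nx^2}{2(V+Ux/3)}\Big\}. \tag{S1}
$$

**Proof of Theorem 3.** The estimator is invariant under invertible linear changes of the features, so assume $\Sigma=I$. Then $L\ge1$, because $E\|\phi(X)\|^2=d$. Also $\|A\|\le\sqrt L$ by Cauchy–Schwarz, so $\kappa\sqrt L\ge1$.

We have $K\le3\log(2d)$, and the assumption on $\rho$ gives $\eta n\ge4K$. Rounding down therefore loses at most a factor of two in each batch size, and
$$
n_0\ge\frac{\eta n}4,\qquad n_1\ge\eta n,\qquad n_k\ge\frac{\eta n}8\max\Big\{2^{1-k},\frac1K\Big\}\quad(1\le k\le K). \tag{S2}
$$

*The pilot event.* Let $\mathcal G=\{\|\widehat A_0-A\|\le\rho/(4\kappa)\}$. By (C4), the matrix $Z=\phi(X)\Delta^\top-A$ satisfies
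$$
\|Z\|\le2Ld,\qquad EZZ^\top\preceq Ld\,I,\qquad EZ^\top Z\preceq L^2d\,I.
$$
Apply (S1) with $x=\rho/(4\kappa)\le L$ to obtain
$$
\Pr(\mathcal G^c)\le2d\exp\Big(-\frac{n_0x^2}{4L^2d}\Big)\le2d\exp\Big(-\frac{\eta n\rho^2}{256L^2\kappa^2d}\Big)=\delta .
$$
On $\mathcal G$, Condition (C3) implies $\|\widehat A_0^{-1}\|\le2\kappa$. Since $w_1-w=\widehat A_0^{-\top}(A-\widehat A_0)^\top w$, it follows that
$$
\|w_1-w\|\le\rho W/2,\qquad\|w_1\|^2\le2W^2 .
$$

*Contraction of the weights.* Let $\mathcal F_k$ be generated by $I_0,\dots,I_k$, and work on $\mathcal G$. Given $\mathcal F_{k-1}$, the vector $w_k$ is fixed. The vector $(\widehat A_k-A)^\top w_k$ is then centered, with second moment at most
$$
n_k^{-1}E\big[\|\Delta\|^2\{\phi(X)^\top w_k\}^2\mid\mathcal F_{k-1}\big]\le Ld\,\|w_k\|^2/n_k .
$$
Using (5), (S2) and $K\le3\log(2d)$,
$$
E(\|w_{k+1}\|^2\mid\mathcal F_{k-1})
\le4\kappa^2\Big(\frac{\rho^2}{16\kappa^2}+\frac{Ld}{n_k}\Big)\|w_k\|^2
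\le\Big(\frac14+\frac38\Big)\rho^2\|w_k\|^2 .
$$
Consequently,
$$
E(\|w_k\|^2\mid\mathcal F_0)\le2W^2\rho^{2(k-1)},\qquad 1\le k\le K+1. \tag{S3}
$$

*The remainder.* By Lemma 1, the remainder in the theorem equals $S+w_{K+1}^\top\xi_0$, where
$$
S=(w_1-w)^\top\xi_1+\sum_{k=2}^Kw_k^\top\xi_k .
$$
The summands are martingale differences. For fixed $v$, (2) gives $E(v^\top\xi_k)^2\le H^2\|v\|^2/(4n_k)$. Since $2\rho^2\le1/2$, (S2) and (S3) yield
$$
E(S^2\mathbf 1_{\mathcal G})\le\frac{H^2W^2}{4\eta n}\Big\{\frac{\rho^2}4+16\sum_{j\ge1}(2\rho^2)^j\Big\}\le\frac{17\rho^2}\eta r_n^2 .
$$
Finally, $\xi_0$ is $\mathcal F_0$-measurable and $E\|\xi_0\|^2\le H^2d/(4n_0)\le H^2d/(\eta n)$. Our choice of $K$ gives $\rho^{2K}\le\rho^2/d^2$. By Cauchy–Schwarz and (S3),
$$
E\{(w_{K+1}^\top\xi_0)^2\mathbf 1_{\mathcal G}\}\le\frac{2W^2\rho^2}{d^2}\cdot\frac{H^2d}{\eta n}\le\frac{\rho^2}\eta r_n^2 .
$$
The inequality $(x+y)^2\le2x^2+2y^2$ completes the proof. ∎

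**Proof of Corollary 1.** On the event $J\in\mathcal J_n$,
$$
|\widehat J-J|\le\min\{\operatorname{length}(\mathcal J_n),\ |\widetilde J-J|\}.
$$
By Theorem 2 and Markov's inequality, the length exceeds $48r_n\sqrt d$ with probability at most $1/8$. This proves the first claim.

For the second, apply Theorem 3 with $\eta=1/2$ and $\delta=1/16$, which (6) permits. The leading term has second moment at most $r_n^2/2$. Hence $E\{(\widetilde J-J)^2\mathbf 1_{\mathcal G}\}\le37r_n^2$. The total failure probability is at most $1/16+1/16+37/18^2<1/4$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Technical lemmas

In Example 2, encode a transition from $x_j$ by $Y=1$ if it leads to $z$ and $Y=-1$ otherwise. Then $E(Y\mid X=x_j)=a_j$. The features, the law of $X$ and the observed rewards do not depend on $(a_j)$.

**Lemma S1 (Parameters of the hard family).** *Suppose that $f_\theta(x_0)\in[0,H]$ in Example 2. Then rewards lie in $[0,1]$, (C1) holds, (C3) holds with $\kappa=3/s$, and (C4) holds with $L=4$. Moreover,*
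$$
\|A^{-\top}\phi_0\|_\Sigma\le\sqrt2\,|1-\alpha|H+2\beta/s .
$$

**Proof.** We have $sH/8\le1/8$ and $|2\theta_j/\gamma|\le H/2$, so all rewards lie in $[0,1]$. At $x_j$, $j\ge1$,
$$
\Delta^\top v=v_0/H+Yv_j. \tag{S4}
$$
Thus $E(\Delta^\top\theta\mid X=x_j)=1/2+sH/8$, which is the reward at $x_j$. The Bellman equation also holds at each absorbing state, so $Q=f_\theta$.

Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and let $g(x)=E(\Delta^\top v\mid X=x)$. Then
$$
g(z)=v_0/H,\qquad g(x_j)=v_0/H+a_jv_j.
$$
The map $u\mapsto f_u$ is a bijection from $\mathbb R^d$ onto $L^2(\mu)$. Hence $\Sigma$ is invertible and
$$
\|Av\|_{\Sigma^{-1}}=\sup_{u\ne0}\frac{E\{f_u(X)g(X)\}}{\|f_u\|_\mu}=\|g\|_\mu .
$$
Let $p=|g(z)|/\sqrt2$ and $q=\{\sum_jg(x_j)^2/(2m)\}^{1/2}$, so that $p^2+q^2=\|g\|_\mu^2$. Solving for $v$ gives
$$
|v_0|\le\sqrt2H\|g\|_\mu,\qquad
\Big(\frac1{2m}\sum_{j=1}^mv_j^2\Big)^{1/2}\le\frac{p+q}s\le\frac{\sqrt2}s\|g\|_\mu .
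$$
Since $H\le1/s$, the triangle inequality yields $\|f_v\|_\mu\le(3/s)\|g\|_\mu$, which is (C3). The same bounds give
$$
|\phi_0^\top v|\le\big(\sqrt2\,|1-\alpha|H+2\beta/s\big)\|g\|_\mu. \tag{S5}
$$
The coverage bound follows from $\|A^{-\top}\phi_0\|_\Sigma=\sup_{v\ne0}|\phi_0^\top v|/\|Av\|_{\Sigma^{-1}}$.

It remains to check (C4). Almost surely, $f_v(X)^2\le2m\|f_v\|_\mu^2$. At $z$, we have $|\Delta^\top v|\le|f_v(z)|/2$. At $x_j$, (S4) gives $|\Delta^\top v|\le|f_v(x_j)|+\frac32|f_v(z)|$. By Cauchy–Schwarz,
$$
(\Delta^\top v)^2\le(2m+\tfrac92)\|f_v\|_\mu^2\le4d\|f_v\|_\mu^2,\qquad
E(\Delta^\top v)^2\le(\tfrac14+\tfrac{13}4)\|f_v\|_\mu^2 .
$$
These are the required bounds with $L=4$. ∎

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. We use its extremal property (Rivlin, 1990): if $P$ has degree at most $\ell$ and $|P|\le1$ on $[-1,1]$, then $|P(x)|\le|T_\ell(x)|\le(|x|+\sqrt{x^2-1})^\ell$ for $|x|\ge1$.

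**Lemma S2 (Moment-matching priors).** *Let $\ell$ be odd, $0<s\le B/2$ and $\lambda=\ell s/B$. There are probability measures $\Pi_+$ and $\Pi_-$ on $\{a:s\le|a|\le B\}$ whose moments agree up to order $\ell$, and a number $\vartheta\ge\lambda e^{-3\lambda}$, such that*
$$
\int\frac sa\,d\Pi_\pm(a)=\pm\vartheta .
$$

**Proof.** Let $\vartheta$ be the uniform distance on $[s,B]$ from $s/a$ to the odd polynomials of degree at most $\ell$, and let $p$ attain it. Define
$$
F(a)=\pm\frac{T_\ell(a/B)}{\ell a/B},
$$
with the sign chosen so that $F(0)=1$. This is an even polynomial of degree $\ell-1$, and $|F(a)|\le B/(\ell a)$ on $(0,B]$.

The polynomial $\{1-ap(a)/s\}F(a)$ is even and has degree at most $2\ell$. Write it as $P(a^2)$. Then $P(0)=1$, and for $a\in[s,B]$,
$$
|P(a^2)|\le\frac{a\vartheta}s\cdot\frac B{\ell a}=\frac\vartheta\lambda .
$$
Map $[s^2,B^2]$ affinely onto $[-1,1]$. The image of zero has absolute value $(B^2+s^2)/(B^2-s^2)$, so the extremal property gives
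$$
1\le\frac\vartheta\lambda\Big(\frac{B+s}{B-s}\Big)^\ell\le\frac\vartheta\lambda e^{3\lambda}.
$$
The last step uses $(1+x)/(1-x)\le e^{3x}$ for $0\le x\le1/2$.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[s,B]$ of total variation norm one that annihilates odd polynomials of degree at most $\ell$ and satisfies $\int(s/a)\,d\nu=\vartheta$. Let $\Pi_+$ be the sum of its positive part and the reflection of its negative part about zero. Let $\Pi_-$ be the reflection of $\Pi_+$.

Both are probability measures, and their even moments agree. For every odd function $f$, $\int f\,d\Pi_\pm=\pm\int f\,d\nu$. This gives the remaining claims. ∎

**Lemma S3 (Indistinguishability).** *Let $\Pi_\pm$ be supported on $\{s\le|a|\le B\}$, $B\le1$, with equal moments up to order $\ell\ge\log d$. In Example 2, draw $a_1,\dots,a_m$ independently from $\Pi_\pm$, and let $P_\pm$ be the resulting laws of the sample. If $B^2\le\ell m/(8en)$, then $\operatorname{TV}(P_+,P_-)\le1/\sqrt{15}$.*

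**Proof.** Condition on $X_1,\dots,X_n$, whose law is the same under both priors. Let $N_j$ be the number of observations at $x_j$. The signs observed at different states are independent.

Given $a_j=a$, the signs at $x_j$ have density $\prod_i(1+aY_i)$ with respect to the uniform law. The products of distinct signs are orthonormal under that law. By Cauchy–Schwarz and moment matching, the total variation distance between the two mixtures for this block is at most
$$
\frac12\Big\{\sum_{i>\ell}\binom{N_j}i(2B^i)^2\Big\}^{1/2}=\Big\{\sum_{i>\ell}\binom{N_j}iB^{2i}\Big\}^{1/2}.
$$
Since $N_j$ is binomial with parameters $n$ and $1/(2m)$, for $i>\ell$ we have
$$
B^{2i}\,E\binom{N_j}i\le\frac1{i!}\Big(\frac{nB^2}{2m}\Big)^i\le\Big(\frac{enB^2}{2mi}\Big)^i\le16^{-i}.
$$
Subadditivity over the blocks and Jensen's inequality give $\operatorname{TV}(P_+,P_-)\le m4^{-\ell}/\sqrt{15}$. Finally, $4^\ell\ge d>m$. ∎

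### B.2 The minimax lower bound

**Proof of Theorem 4.** It suffices to prove a lower bound for each term separately. Throughout, $W=H\sqrt C\ge3H$.

*The first term.* In Example 2, take
$$
s=1/H,\qquad\beta=W/(8H),\qquad\alpha=\beta/4,\qquad h=\tfrac12\min\{W^{-1},n^{-1/2}\}.
$$
Compare the instances $a_j\equiv s$ and $a_j\equiv s+h$, noting that $h\le s\le1/2$. By (3), the first has value $H/2$. The value of the second is smaller by
$$
\frac W{64}\cdot\frac h{s+h}\in\Big[\frac{HWh}{128},\frac H{128}\Big].
$$
Both values lie in $[0,H]$. Lemma S1 gives conditioning at most $3H\le\kappa$ and
$$
\|A^{-\top}\phi_0\|_\Sigma\le\sqrt2H+\sqrt2W/32+W/4\le W.
$$
Thus both instances belong to $\mathcal M(d,C,\kappa)$.

The $\chi^2$ divergence of a sign with mean $s+h$ from a sign with mean $s$ is $h^2/(1-s^2)$. The Kullback–Leibler divergence between the samples is therefore at most $(n/2)(4/3)h^2\le1/6$. By Pinsker's inequality, their total variation distance is below $0.3$.

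An estimator with error below half the value gap, with probability at least $3/4$ on both instances, would force this distance to be at least $1/2$. Hence
$$
\mathfrak R_n\ge HWh/256=\min\{H,r_n\}/512. \tag{S6}
$$

*The second term.* Let $\ell$ be the smallest odd integer with $\ell\ge\log d$. Then $\ell\le3\log d$. Set
$$
B=\min\Big\{\sqrt{\frac{\ell m}{8en}},\frac\ell H\Big\},\qquad
s=\max\Big\{\frac B\ell,\frac3\kappa\Big\},\qquad
\lambda=\frac{\ell s}B,\qquad
u=\sqrt{\frac{n\log d}{\kappa^2d}} .
$$
The assumptions $n\ge d\log d$ and $\kappa\ge3H$ give $B\le1$ and $s\le1/H$. Using also $m\ge d/2$,
$$
1\le\lambda\le1+\frac3\kappa\sqrt{\frac{8en\ell}m}\le1+35u. \tag{S7}
$$

Suppose first that $e^{-3\lambda}\sqrt m<10$. By (S7), $e^{-105u}\le10e^3/\sqrt m$. The second term of the theorem is then at most an absolute constant times $\min\{H,r_n\}$, and (S6) suffices.

Now suppose that $e^{-3\lambda}\sqrt m\ge10$. Then $\lambda\le\ell/6$, so $s\le B/2$. Lemma S2 supplies priors with
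$$
\vartheta\ge e^{-3\lambda}\ge10/\sqrt m .
$$
Take $\alpha=0$ and $\beta=\min\{1,Ws/4\}$. Every resulting instance has value in $[3H/8,5H/8]$. By Lemma S1, it belongs to $\mathcal M(d,C,\kappa)$, since $3/s\le\kappa$ and $\sqrt2H+W/2\le W$.

Under the two priors, $m^{-1}\sum_js/a_j$ has mean $\pm\vartheta$ and variance at most $1/m$. Chebyshev's inequality and (3) show that, with prior probability at least $0.96$,
$$
\pm(J-H/2)\ge\beta H\vartheta/16 .
$$
Suppose some estimator had error below $\beta H\vartheta/16$ with probability at least $3/4$ on every instance. Comparing it with $H/2$ would identify the prior with error probability at most $0.29$ under each hypothesis. This would give $\operatorname{TV}(P_+,P_-)\ge0.42$, contradicting Lemma S3. Therefore $\mathfrak R_n\ge\beta H\vartheta/16$.

By (S7), $\vartheta\ge e^{-3}e^{-105u}$. Since $s\ge B/\ell$ and $W\ge3H$,
$$
\beta\ge\min\Big\{\frac34,\ \frac W4\sqrt{\frac m{8en\ell}}\Big\}\ge c\min\Big\{1,\ W\sqrt{\frac d{n\log d}}\Big\}.
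$$
Substituting these two bounds gives the second term. ∎

### B.3 The bias of LSTD

**Proof of Theorem 1.** In Example 2, take $s=3/\kappa$, $a_j\equiv s$, $\alpha=0$ and $\beta=Ws/4\le3/4$. This instance belongs to $\mathcal M(d,C,\kappa)$ by Lemma S1.

All estimates below hold for a sufficiently large absolute constant $c'$. The stated range of $n$ is empty unless $d/\log d\ge(c')^2$, so we may also assume that $m$ is large. Put $\sigma^2=m/(s^2n)$. The two ends of the range imply
$$
\sigma^2\le\frac1{9c'\log d},\qquad\sigma\sqrt m\ge60. \tag{S8}
$$

Let $N_j$ count the observations at $x_j$. By Chernoff's inequality and a union bound, with probability at least $0.99$, every $N_j$ lies in $[n/(4m),n/m]$ and $z$ is observed at least $n/4$ times. Condition on counts with these properties.

Let $\overline Y_j$ be the average sign at $x_j$, and set $\zeta_j=(\overline Y_j-s)/s$. These variables are independent and centered. Their variances $(1-s^2)/(s^2N_j)$ lie in $[3\sigma^2/4,4\sigma^2]$. Hoeffding's inequality gives
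$$
\Pr(|\zeta_j|>x)\le2e^{-x^2/(8\sigma^2)},
$$
and integrating this bound gives $E\zeta_j^4\le256\sigma^4$. By (S8), a union bound and two applications of Chebyshev's inequality, the following hold together with probability at least $0.9$:
$$
\max_j|\zeta_j|\le\frac12,\qquad
\frac1m\sum_j\zeta_j^2\ge\frac{\sigma^2}2,\qquad
\Big|\frac1m\sum_j\zeta_j\Big|\le\frac{10\sigma}{\sqrt m}\le\frac{\sigma^2}6 .
$$

The features span all functions on the observed states, so LSTD solves the empirical Bellman equation at each of them. On this event the solution is unique, with $\widehat\theta_0=H/2$ and $\widehat\theta_j=H/\{8(1+\zeta_j)\}$. Since $(1+\zeta)^{-1}-1\ge-\zeta+\frac23\zeta^2$ for $|\zeta|\le1/2$,
$$
\widehat J_{\rm LSTD}-J\ge\frac{\beta H}8\cdot\frac{\sigma^2}6=\frac{HW\kappa m}{576\,n}\ge\frac{r_n}{1152}\cdot\frac{\kappa d}{\sqrt n}.
$$

Finally, the empirical data law satisfies $\widehat\mu\ge\mu/2$, and $\overline Y_j\ge s/2$ for every $j$. Apply (S5) with $a_j$ replaced by $\overline Y_j$ and $s$ by $s/2$, and then pass from $L^2(\mu)$ to $L^2(\widehat\mu)$. This gives
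$$
H\sqrt{\widehat C}\le\sqrt2\,(\sqrt2H+4\beta/s)\le3W/\sqrt2,
$$
so $\widehat C\le5C$. ∎
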